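# Approximating Average Reward in Dec-POMDPs Is $\Sigma^0_2$-Complete, Even When Actions Affect Only the Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single agent under partial observability, finite state controllers and large discount factors both approach the optimal average reward. We show that both fail for two cooperating agents, even when actions affect neither the world nor the observations and the world is an irreducible aperiodic Markov chain. For a suitable initial belief, the optimal reward of such passive agents can be made to follow any computable sequence of bits, up to a small error and a change of time scale. It follows that approximating the optimal lower limiting average reward of a decentralized partially observable Markov decision process (Dec-POMDP) is $\Sigma^0_2$-complete, both in this class and in general. No algorithm can produce estimates that converge to the optimum on every instance.

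**Keywords:** Dec-POMDP, average reward, initial belief, undecidability, expander graphs.

## 1 Introduction

Teams of sensors, robots or wireless devices often run without a natural deadline and are judged by their reward per time step. Pajarinen and Peltonen [12] formulated this task as an average reward Dec-POMDP and optimized fully stochastic finite state controllers (FSCs) for it. They pointed out two attractions of the criterion. No discount factor has to be chosen, and in aperiodic unichain problems the reward of such controllers is the same for every initial belief.

Their work raises a basic question: does more computation lead to the optimum? With one agent it does. Optimal discounted values converge to the optimal average reward [14], and so do the rewards of the best FSCs of growing size [3]. The optimum is uncomputable [9], but only because a planner cannot tell when to stop.

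With several agents, one might expect any new difficulty to come from control, since agents can steer the world, signal to each other and make irreversible mistakes. We remove all of these. We call a Dec-POMDP *passive* if actions affect only the reward. The agents then watch a fixed hidden Markov chain and make a joint guess at every step. For two passive agents, an irreducible aperiodic world, rewards in $\{0,1\}$ and any $\varepsilon>0$, we prove the following.

1. Optimal finite-horizon and discounted values can oscillate forever between at most $\varepsilon$ and at least $1-\varepsilon$ (Corollary 1).
2. It is $\Sigma^0_2$-hard to tell whether the optimal lower limiting average reward is at least $1-\varepsilon$ or at most $\varepsilon$. A matching upper bound holds for all Dec-POMDPs (Theorem 2).
3. The optimal average reward can be at least $1-\varepsilon$ while FSCs of every size earn at most $\varepsilon$ (Corollary 2).

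In these instances the agents know part, but not all, of the initial state. If they know all of it, or start from the stationary belief, the values converge (Proposition 1).

To our knowledge this is the *first exact classification of average reward approximation in Dec-POMDPs*, and the first example of passive observers of a finite Markov chain who have no limit value.

## 2 Related Work

For *average reward MDPs*, Kakade [8] bounds the error caused by discounting. For *POMDPs*, Rosenberg et al. [14] prove that finite-horizon and discounted values converge to the optimal average reward. Madani et al. [9] show that approximating it is undecidable. Chatterjee et al. [3] show that FSCs are near-optimal, so that the approximation problem is complete for the recursively enumerable sets, $\Sigma^0_1$. In *zero-sum games* with a hidden state, Ziliotto [18] shows that values can oscillate. Chatterjee et al. [2] adapt that example to a weakly ergodic game, and recover convergence under a Doeblin condition on beliefs. These counterexamples use opposed players who control the state.

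For *Dec-POMDPs*, Bernstein et al. [1] prove that finite-horizon planning is NEXP-complete, and Hermanns et al. [7] prove that almost sure reachability is undecidable. Feige and Shamir [5] show that a finite state verifier can simulate a Turing machine by interacting with two provers. In [5,7] the world checks long sequences of actions. A passive world cannot remember even one action: each time step is a separate static team problem in the sense of Radner [13].

Our proof borrows two ideas. The coin test in Lemma 1 is a variant of the weak equality test of Freivalds [6], which Condon and Lipton [4] applied to counter machines. Lemma 3 is a version of the argument behind the expanders of Margulis [10], known for polynomial rings through the work of Shalom [15]. We prove both lemmas in the form we need.

## 3 Dec-POMDP

A Dec-POMDP has finite sets of states, actions and observations, transition probabilities $P(s'|s,\boldsymbol a)$, observation probabilities $P(\boldsymbol o|s',\boldsymbol a)$, a reward $R(s,\boldsymbol a)\in[0,1]$, and an initial belief $b_0$ from which $s_0$ is drawn. All numbers are rational. The vectors $\boldsymbol a$ and $\boldsymbol o$ have one component per agent.

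Under a policy $\pi$, agent $i$ draws its action at time $t$ from a distribution that depends on its own earlier actions and its own observations $o_{i,1},\dots,o_{i,t}$. An FSC is a policy with finitely many internal states and time-independent action and update probabilities. It is *fully stochastic* if all these probabilities are positive.

### 3.1 Average Reward Dec-POMDP

Let $\bar R_T(\pi)=\frac1T\sum_{t<T}E_\pi[R(s_t,\boldsymbol a_t)]$. This sequence converges for FSCs but need not converge for general policies, so we use the usual lower limit. The **optimal average reward** is

$$V=\sup_\pi\ \liminf_{T\to\infty}\bar R_T(\pi).$$

The **finite-horizon value** is $V_T=\max_\pi\bar R_T(\pi)$. The **discounted value** is $V_\gamma=\max_\pi(1-\gamma)\sum_t\gamma^tE_\pi[R(s_t,\boldsymbol a_t)]$.

A set is in $\Sigma^0_2$ if membership can be written as $\exists m\,\forall n$ followed by a decidable condition. The set FIN of programs that enumerate a finite set is $\Sigma^0_2$-complete. In particular, FIN is not recursively enumerable and its complement is not in $\Sigma^0_2$ [16].

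### 3.2 Passive Dec-POMDP

A Dec-POMDP is **passive** if its transition and observation probabilities do not depend on $\boldsymbol a$. We call it **ergodic** if, in addition, the chain of world states is irreducible and aperiodic. With any fully stochastic FSCs, the joint chain of world and controller states is then irreducible and aperiodic too. These problems are thus recurrent, unichain and aperiodic in the terminology of [12].

In a passive problem the law of states and observations does not depend on the policy. Define the **stage value**

$$v_t=\max_{(f_i)}E\big[R\big(s_t,(f_i(o_{i,1},\dots,o_{i,t}))_i\big)\big],$$

where the decision rules $f_i$ are deterministic. Randomization does not help, because we can condition on the agents' random choices. Playing maximizing rules at each time gives a single computable policy that is optimal for all horizons and discount factors. Therefore

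$$V_T=\frac1T\sum_{t<T}v_t,\qquad V_\gamma=(1-\gamma)\sum_t\gamma^tv_t,\qquad V=\liminf_T V_T.\tag{1}$$

Two kinds of initial belief cause no oscillation.

**Proposition 1.** *In a passive ergodic Dec-POMDP, $v_t$ converges if $b_0$ is the stationary distribution or is concentrated on one state.*

*Proof.* From the stationary distribution the agents can ignore their first observations, so $v_{t+1}\ge v_t$.

Now write $v_t(s)$ for the stage value from state $s$, and let $M_t=\max_sv_t(s)$. Revealing $s_n$ and the first $n$ joint observations to all agents gives $v_{t+n}(s)\le\sum_{s'}P^n(s'|s)v_t(s')$. Taking $n=1$ shows that $M_t$ is nonincreasing. Choose $n$ so that all entries of $P^n$ are at least some $c>0$. Then $M_{t+n}\le M_t-c\,(M_t-v_t(s'))$ for every $s'$. Hence $v_t(s')\to\lim_tM_t$. ∎

## 4 A Passive World with Programmable Value

**We now construct a passive ergodic Dec-POMDP whose stage values follow a given computation.** Time is divided into episodes of random length, called tasks and references. Each task adds a term to a hidden register, and the agents are paid when the difference of their actions equals the register.

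The agents can do this if they have seen reliable references longer than every task so far (Section 4.1). They almost always fail if no reliable reference is longer than the longest task (Section 4.2). The value at time $t$ is thus decided by a few rare episodes with length of order $\log t$. A counter machine determines which lengths are reliable (Section 4.3).

**Counter machine.** Fix a deterministic machine with a finite control and $r$ nonnegative counters, initially zero. At each step it tests which counters are zero, changes its control state, and adds $-1$, $0$ or $1$ to each counter. It never halts. Some control states are *marked*.

Write a configuration as a letter for the control state followed by the counters in unary, with a separate letter for each counter. Call this alphabet $\Gamma$. Let $w_j$ be the concatenation of configurations $0,\dots,j$, and let $h_j$ be its length. The lengths $h_j$ are increasing, and each configuration is at most $r$ letters longer than the previous one. Thus

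$$j<h_j=O(j^2),\qquad h_{j+1}\le3h_j\ \text{ for large }j.\tag{2}$$

A word is *valid* if it equals some $w_j$ whose last configuration is marked. Let $\mathcal L$ be the set of lengths of valid words.

Fix a prime $p$. A finite state world cannot recognize valid words, but it can make validity govern the posterior probability of a hidden bit. The next lemma is proved in the Appendix.

**Lemma 1.** *One can construct a randomized finite state reader with rational probabilities that draws a hidden bit $\mu$, reads a word $u$ over $\Gamma$ from left to right, and finally raises a flag or not. Call the outcome certified if $u$ is valid and the flag is raised. Then:*

*(a) Given $u$ and the flag, the probability of $\mu=1$ is at least $1-1/p$ for a certified outcome, and at most $2/p$ for every other possible outcome.*

*(b) A valid word of length $\ell$ is flagged with probability at least $\kappa^\ell$, where $1/\kappa$ is a positive integer computable from $p$ and $r$.*

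Put $\delta=(\kappa/(4|\Gamma|))^{12}$.

**Keyed maps.** Let $\mathcal X_\ell=(\mathbb F_p[z]/(z^\ell))^2$. We write its elements as $X=(x,x')$, and $x_n$ denotes the coefficient of $z^n$ in $x$. For a key $k\in\mathbb F_p^4$, define $g_k(x,x')=(y,y')$ by

$$y'=x'+k_1zx+k_2,\qquad y=x+k_3zy'+k_4.\tag{3}$$

This is an invertible affine map of the module $\mathcal X_\ell$, and it commutes with reduction modulo lower powers of $z$. In coefficients, $y'_0=x'_0+k_2$ and $y_0=x_0+k_4$, while for $n\ge1$,

$$y'_n=x'_n+k_1x_{n-1},\qquad y_n=x_n+k_3y'_{n-1}.\tag{4}$$

So $g_k$ can be applied one coefficient at a time with finite memory.

**Episodes.** The world holds a hidden key $k$ and a hidden register $W\in\mathbb F_p$. To *announce* something means to include it in both agents' observations. All random draws below are independent.

1. An episode is a *task* or a *reference*, each with probability $1/2$. At each of its steps, a task continues to a further step with probability $\delta$, and a reference with probability $1/2$. The type and the end of the episode are announced.
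2. A task has $\mu=1$. In a reference, the reader of Lemma 1 draws $\mu$. It then reads one uniform letter of $\Gamma$ per step. The letters and the final flag are announced.
3. In step $n=0,\dots,\ell-1$ of an episode of length $\ell$, agent 1 privately observes a uniform pair $(x_n,x'_n)$. Agent 2 privately observes $(y_n,y'_n)$, which is computed from (3) if $\mu=1$ and is drawn uniformly if $\mu=0$. Over the episode the agents thus receive $X,Y\in\mathcal X_\ell$.
4. In the last step the world announces uniform $\sigma\in\mathbb F_p$ and $\Delta\in\mathbb F_p^4$. It also announces a weight $\lambda$, which is uniform in $\mathbb F_p$ for a task and zero for a reference. It updates
$$W\leftarrow W+\lambda k_1x_{\ell-1}+\sigma,\qquad k\leftarrow k+\Delta,$$
and clears the rest of its memory.

**Reward and initial belief.** Both agents have action set $\mathbb F_p$. At every time step the reward is 1 if $a_2-a_1=W$, and 0 otherwise. At time zero the world is between episodes, $k$ is uniform, and $W=0$.

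**States.** A world state consists of the finite memory just described and the latest joint observation. We keep the states that can be reached in one or more steps from a memory between episodes. The observation stored in $s_0$ is not shown to the agents and has no effect, so we choose any possible one.

From every state, the next step ends an episode with probability at least $1/2$, and $(k,W)$ is then uniform. Hence every memory between episodes can be reached from every state in exactly $n$ steps, for each $n\ge1$. The Dec-POMDP is therefore passive and ergodic.

**Preliminary.** Let $\Pi$ be the whole sequence of announcements. Given $\Pi$, the initial key is uniform, and the bits $\mu_e$ of the episodes $e$ are independent of it and of each other. Write $\rho_e=P(\mu_e=1|\Pi)$. For a task $\rho_e=1$, and for a reference Lemma 1(a) applies.

From now on $k$ denotes the initial key. Episode $e$ uses the key $k+\tilde k$, where $\tilde k$ is the sum of the earlier announced shifts. Agent 1 can replace $x'$ by $x'+\tilde k_1zx+\tilde k_2$, and agent 2 can replace $y$ by $y-\tilde k_3zy'-\tilde k_4$. These local bijections turn $Y=g_{k+\tilde k}X$ into $Y=g_kX$. They leave independent uniform pairs independent and uniform. Agent 1 also knows the contributions $\sigma$ and $\lambda\tilde k_1x_{\ell-1}$ to the register, and can absorb them into its action.

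Consequently, when computing $v_t$ we may assume that all episodes use the same uniform key $k$ and that

$$W=k_1\sum_e\lambda_e\,x_{e,\ell_e-1}.\tag{5}$$

The sum is over tasks completed by time $t$, and $\ell_e$ is the length of episode $e$. Given $\Pi$ and $k$, the pairs $(X_e,Y_e)$ are independent and each $X_e$ is uniform. The *current* episode is the first one not completed by time $t$.

### 4.1 Analysis: Long References Solve All Tasks

By (4), the term $k_1x_{\ell-1}$ would be the difference of the agents' next observations if the task continued for one more step. Long references let the agents invent that step consistently.

**Lemma 2.** *Fix $t$ and $\ell$. There are decision rules for time $t$ that succeed with probability at least $1-5/p$ given $\Pi$, whenever three certified references of length $\ell$ have been completed and all completed tasks are shorter than $\ell$.*

*Proof.* Let $(X^i,Y^i)$, $i=0,1,2$, be the first three such references. With probability at least $1-3/p$, all three satisfy $Y^i=g_kX^i$. Let $B$ be the matrix with columns $X^1-X^0$ and $X^2-X^0$. It is invertible exactly when its constant term is invertible over $\mathbb F_p$. This has probability $(1-p^{-1})(1-p^{-2})\ge1-2/p$. Assume both events.

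Let $A$ be the linear part of $g_k$. The matrix that agent 2 forms from the $Y^i$ in the same way is $AB$. For a completed task $(X,Y)$ of length $n<\ell$,

$$B^{-1}(X-X^0)=(AB)^{-1}(Y-Y^0)\pmod{z^n}.$$

Agent 1 computes the left side and agent 2 the right side. Both represent the result by the same pair $c$ of polynomials of degree less than $n$. They then form $\tilde X=X^0+Bc$ and $\tilde Y=Y^0+ABc$ in $\mathcal X_\ell$.

We have $\tilde Y=g_k\tilde X$ and $\tilde X=X$ modulo $z^n$. Equation (4) gives $\tilde y'_n-\tilde x'_n=k_1x_{n-1}$. Doing this for every completed task, the agents play

$$a_1=\sum_e\lambda_e\tilde x'_{e,\ell_e},\qquad a_2=\sum_e\lambda_e\tilde y'_{e,\ell_e}.$$

By (5), $a_2-a_1=W$. ∎

### 4.2 Analysis: Stuck Without a Long Reference

We next show that no number of shorter or uncertified episodes can replace a long certified reference. This needs a bound that is independent of the number and the length of the episodes.

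**Preliminary.** Functions are complex valued, with the $L^2$ norm of the uniform distribution. Let $\chi(c)=\exp(2\pi\mathrm{i}c/p)$ for $c\in\mathbb F_p$. A map of $\mathcal X_\ell$ acts on $\mathcal X_\ell^N$ by acting on all $N$ components at once. A function on $\mathcal X_\ell^N$ is *translation invariant* if adding the same element of $\mathcal X_\ell$ to all components never changes it.

**Lemma 3.** *For all $\ell$ and $N$, if a function $\Phi$ on $\mathcal X_\ell^N$ is orthogonal to the translation invariant functions, then*

$$\big\|E_k[\Phi\circ g_k]\big\|\le\frac2{\sqrt p}\,\|\Phi\|.$$

*Proof.* Let $L_c(x,x')=(x,x'+czx)$ and $U_c(x,x')=(x+czx',x')$. Then $g_k=U_{k_3}\circ\tau\circ L_{k_1}$, where $\tau$ is translation by the constant pair $(k_4,k_2)$. Each of these three families of maps is a group, so averaging a function over it is an orthogonal projection. With $Q_U,Q_\tau,Q_L$ denoting these projections,

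$$E_k[\Phi\circ g_k]=Q_LQ_\tau Q_U\Phi.$$

For an $\mathbb F_p$-linear map $\xi:\mathcal X_\ell\to\mathbb F_p$, let $\mathcal F_\xi$ be the space of functions that translation by $v$ multiplies by $\chi(\xi(v))$, for all $v\in\mathcal X_\ell$. These spaces form an orthogonal decomposition, and $\mathcal F_0$ consists of the translation invariant functions. Composition with a linear bijection $A$ of $\mathcal X_\ell$ maps $\mathcal F_\xi$ onto $\mathcal F_{\xi\circ A}$. All three projections therefore preserve $\mathcal F_0^\perp$, and we work in that space.

Let $d(\xi)$ be the least $n$ with $\xi(z^n,0)\ne0$, and let $d'(\xi)$ be the least $n$ with $\xi(0,z^n)\ne0$. Each is infinite if there is no such $n$. Put

$$\mathcal E=\{\xi\ne0:1\le d(\xi)\le d'(\xi)\},\qquad\mathcal E'=\{\xi\ne0:1\le d'(\xi)<d(\xi)\}.$$

These sets partition the nonzero $\xi$ that vanish on constant pairs. Hence $Q_\tau=Q_{\mathcal E}+Q_{\mathcal E'}$, where the two terms project onto the corresponding sums of spaces $\mathcal F_\xi$.

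Take $\xi\in\mathcal E$ and $c\ne0$, and write $d=d(\xi)$, which is finite. Then $d(\xi\circ U_c)=d$, while

$$(\xi\circ U_c)(0,z^{d-1})=c\,\xi(z^d,0)+\xi(0,z^{d-1})=c\,\xi(z^d,0)\ne0.$$

Thus $\xi\circ U_c\notin\mathcal E$. Since the maps $U_c$ form a group, the $p$ sets $\mathcal E\circ U_c$ are pairwise disjoint. For $\Psi$ in the range of $Q_{\mathcal E}$, the $p$ functions $\Psi\circ U_c$ are therefore orthogonal. This gives $\|Q_UQ_{\mathcal E}\|\le p^{-1/2}$, and by taking adjoints $\|Q_{\mathcal E}Q_U\|\le p^{-1/2}$.

The same argument with the two coordinates exchanged gives $\|Q_LQ_{\mathcal E'}\|\le p^{-1/2}$. Hence

$$\|Q_LQ_\tau Q_U\|\le\|Q_{\mathcal E}Q_U\|+\|Q_LQ_{\mathcal E'}\|\le2p^{-1/2}.\qquad∎$$

**Lemma 4.** *Fix $t$ and $\Pi$ such that some task has been completed. Let $m$ be the largest length of a completed task, and let $\Lambda$ be the sum of the weights of the completed tasks of length $m$. Suppose that $\Lambda\ne0$, and that the current episode and all completed certified references have length at most $m$. Then any decision rules succeed at time $t$ with probability at most $1/p+2/\sqrt p$ given $\Pi$.*

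*Proof.* Give each agent its remaining observations of the current episode, which can only help. Set $\lambda_e=0$ for that episode, since it does not enter (5). Let $\boldsymbol X$ and $\boldsymbol Y$ collect the private observations from the completed and current episodes. All expectations are conditional on $\Pi$.

The success probability is $\frac1p\sum_{j\in\mathbb F_p}E[\chi(j(a_2-a_1-W))]$. The term $j=0$ contributes $1/p$. Fix $j\ne0$ and define the operator

$$(MG)(\boldsymbol X)=E[\chi(-jW)\,G(\boldsymbol Y)\mid\boldsymbol X].$$

The functions $\chi(-ja_1(\boldsymbol X))$ and $\chi(ja_2(\boldsymbol Y))$ have norm one. It therefore suffices to prove $\|M\|\le2/\sqrt p$.

We first remove the long episodes. On functions on $\mathcal X_{\ell_e}$, let $J_e$ be the projection onto constants, and define the unitary operator

$$(C_{e,k}G)(X)=\chi(-j\lambda_ek_1x_{\ell_e-1})\,G(g_kX).$$

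Since $\boldsymbol X$ is independent of $k$,

$$M=E_k\bigotimes_e\big(\rho_eC_{e,k}+(1-\rho_e)J_e\big).$$

For a task $\rho_e=1$. For a reference $\lambda_e=0$, so $C_{e,k}J_e=J_eC_{e,k}=J_e$. It follows that $M=CD$, where

$$C=E_k\bigotimes_eC_{e,k},\qquad D=\bigotimes_e\big(\rho_eI+(1-\rho_e)J_e\big),$$

and both factors have norm at most one.

Call an episode *long* if $\ell_e>m$, and *short* otherwise. Every long episode is an uncertified reference, so it has $\rho_e\le2/p$. Let $J$ be the projection onto functions that do not depend on the long episodes. It commutes with $C$ and $D$, so we may bound $M$ separately on the kernel and the range of $J$. On the kernel, each eigenvalue of the self-adjoint operator $D$ contains a factor $\rho_e$ from a long episode. There $\|M\|\le2/p\le2/\sqrt p$.

It remains to bound $\|CG\|$ when $G$ depends only on the short episodes. Let $N$ be their number, and define a function on $\mathcal X_{m+1}^N$ by

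$$\Phi_G\big((\tilde X_e)_e\big)=G\big((\tilde X_e\bmod z^{\ell_e})_e\big)\;\chi\Big(-j\sum_e\lambda_e\tilde x'_{e,\ell_e}\Big).$$

The map $G\mapsto\Phi_G$ is linear and preserves norms. By (4), applying $g_k$ adds $k_1\tilde x_{e,\ell_e-1}$ to $\tilde x'_{e,\ell_e}$. Thus $E_k[\Phi_G\circ g_k]=\Phi_{CG}$.

Adding $(0,z^m)$ to all components multiplies $\Phi_G$ by $\chi(-j\Lambda)\ne1$. So $\Phi_G$ is orthogonal to the translation invariant functions, and Lemma 3 gives $\|CG\|\le2p^{-1/2}\|G\|$. ∎

### 4.3 Programming the Value

We now choose the counter machine and determine which of the two lemmas applies at each time.

**Theorem 1.** *Given a rational $\varepsilon>0$ and an algorithm that computes an infinite sequence of bits $\beta_1,\beta_2,\dots$, one can construct a two-agent passive ergodic Dec-POMDP, with rewards in $\{0,1\}$ and a specified initial belief, that has the following property. There are integers $T_1<T_2<\cdots$ such that, for all large $n$,*

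$$|v_t-\beta_n|\le\varepsilon\qquad\text{for }T_n\le t\le T_n^2.$$

*For large $n$ with $\beta_n=\beta_{n+1}$, the same bound holds for $T_n\le t\le T_{n+1}$.*

*Proof.* Choose a prime $p$ with $5/\sqrt p<\varepsilon$.

Counter machines compute all computable functions [11], so we can build one that runs in phases $0,1,2,\dots$ as follows. In phase $n$ it computes $\beta_{n+1}$ and then idles. It idles long enough that the phase lasts at least two steps, and at least the cube of the length of the previous phase. Two counters take turns recording the phase lengths. The control has a marked and an unmarked copy, and phase $n\ge1$ runs in the marked copy exactly when $\beta_n=1$.

Let phase $n$ start at step $j_n$, and put $H_n=h_{j_n}$. Each phase is at least as long as all earlier phases together, so $j_{n+1}\ge(j_n/2)^3$. By (2),

$$H_{n+1}/H_n\to\infty.\tag{6}$$

Build the world of Section 4 from this machine. Put $\nu=\log t/\log(1/\delta)$, so that $\delta^\nu=1/t$, and put $K=2\log_2(1/\delta)\ge6$. Each of the following events has probability tending to one as $t\to\infty$.

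- *Between $t/3$ and $t$ episodes have been completed.* Episode lengths are independent and identically distributed, are at least one, and have mean at most two.
- *The longest completed task has length in $(\nu/2,2\nu]$.* A task is longer than $2\nu$ with probability at most $\delta^{-1}t^{-2}$, and longer than $\nu/2$ with probability at least $t^{-1/2}$. Apply these bounds to the first $t$ and the first $\lfloor t/3\rfloor$ episodes, respectively.
- *Every completed reference has length at most $K\nu=2\log_2t$.* A reference is longer with probability at most $2t^{-2}$.
- *The current episode has length at most $\nu/2$.* If it started $i$ steps ago, its length exceeds $i$. The failure probability is thus at most $\sum_{i\ge0}2^{-\max(i,\lfloor\nu/2\rfloor)}$.

Suppose that some $\ell\in\mathcal L$ lies in $(2\nu,6\nu]$. An episode is a certified reference of length $\ell$ with probability at least

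$$\tfrac12\,(2|\Gamma|)^{-\ell}\kappa^\ell\ \ge\ \delta^{\ell/12}\ \ge\ t^{-1/2}.$$

Three such episodes therefore occur among the first $\lfloor t/3\rfloor$ with probability tending to one, uniformly in $\ell$. Lemma 2 gives

$$\mathcal L\cap(2\nu,6\nu]\ne\emptyset\quad\Longrightarrow\quad v_t\ge1-5/p-o(1).\tag{7}$$

Suppose instead that $\mathcal L$ misses $(\nu/2,K\nu]$. On the events above, the current episode and all completed certified references have length at most $\nu/2$, so they are shorter than the longest completed task. Given the types and lengths of the episodes, $\Lambda$ is uniform and vanishes with probability $1/p$. Lemma 4 gives

$$\mathcal L\cap(\nu/2,K\nu]=\emptyset\quad\Longrightarrow\quad v_t\le2/p+2/\sqrt p+o(1).\tag{8}$$

Set $T_n=\delta^{-2H_n}$. If $T_n\le t\le T_n^2$, then $2H_n\le\nu\le4H_n$. By (6), for large $n$ the interval $(\nu/2,K\nu]$ lies in $[H_n,H_{n+1})$, so every $h_j$ in it belongs to phase $n$. If $\beta_n=0$, then (8) applies. If $\beta_n=1$, then (7) applies, because by (2) some $h_j$ lies in $(2\nu,6\nu]$.

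If $T_n\le t\le T_{n+1}$, then for large $n$ the interval $(\nu/2,K\nu]$ lies in $[H_n,H_{n+2})$. When $\beta_n=\beta_{n+1}$, the same argument applies. ∎

The world of Theorem 1 renews its entire memory with probability at least $1/2$ at every step, yet the initial belief decides the outcome.

- If the initial state is known, agent 1 can track the key and the register, and $v_t=1$.
- Under the stationary belief, $v_t=1/p$. Indeed, adding a constant to $W$ commutes with the dynamics and leaves the observations unchanged, so in the stationary process $W$ is uniform and independent of them.
- If the register is known initially and the key is uniform, $v_t$ follows the computation.

Fully stochastic FSCs cannot detect these differences. Their average reward does not depend on the initial belief, so in this world it is always exactly $1/p$.

## 5 Consequences for Planning

We apply Theorem 1 to discounting, to general algorithms, and to FSCs. Throughout, $\varepsilon\in(0,1/2)$ is rational.

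**Corollary 1.** *There is a two-agent passive ergodic Dec-POMDP with*

$$\liminf_{T\to\infty}V_T\le\varepsilon,\qquad\limsup_{T\to\infty}V_T\ge1-\varepsilon,$$

*and the same inequalities hold for $V_\gamma$ as $\gamma\to1$.*

*Proof.* Let the bits $\beta_n$ alternate. In (1), take $T=T_n^2$, or take $\gamma=1-T_n^{-3/2}$. In both cases the total weight of the times outside $[T_n,T_n^2]$ tends to zero. The value is therefore within $\varepsilon+o(1)$ of $\beta_n$. ∎

In this instance, a policy that is optimal at every single time step has no limiting average reward.

**Theorem 2.** *(a) For Dec-POMDPs with any number of agents and a rational threshold $c$, the condition $V>c$ is in $\Sigma^0_2$.*

*(b) For two-agent passive ergodic Dec-POMDPs with a given initial belief, distinguishing $V\ge1-\varepsilon$ from $V\le\varepsilon$ is $\Sigma^0_2$-hard.*

*(c) Fix $\eta<1/2$. No algorithm outputs, for every two-agent passive ergodic Dec-POMDP, an infinite sequence of rational estimates of which all but finitely many are within $\eta$ of $V$.*

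*Proof.* (a) A policy assigns an action distribution to each of countably many private histories. Policies thus form a compact space in the product topology. Each $\bar R_T$ is a polynomial with rational coefficients in finitely many coordinates. We claim that $V>c$ exactly when

$$\exists m\ \ \exists\text{ rational }c'>c\ \ \forall n\ge m:\quad\{\pi:\bar R_T(\pi)\ge c'\text{ for all }m\le T\le n\}\ne\emptyset.$$

If $V>c$, a single policy belongs to all these sets for suitable $m$ and $c'$. Conversely, the sets are closed and decrease with $n$. If none is empty, they share a policy, whose lower limiting average reward is at least $c'$. Nonemptiness of each set is a first order statement about real numbers, and is decidable [17].

(b) Given a program $e$, let $\beta_n=0$ if its enumeration produces a new element at step $n$, and let $\beta_n=1$ otherwise. Let $\mathcal D_e$ be the Dec-POMDP from Theorem 1. If $e\in\mathrm{FIN}$, the bits are eventually one. Then $v_t\ge1-\varepsilon$ for all large $t$, and $V\ge1-\varepsilon$. Otherwise infinitely many bits are zero. Along the corresponding horizons $T=T_n^2$ we have $V_T\le\varepsilon+o(1)$, so $V\le\varepsilon$ by (1).

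(c) Choose $\varepsilon<1/2-\eta$ and run the supposed algorithm on $\mathcal D_e$. Then $e\notin\mathrm{FIN}$ exactly when all estimates from some point on are below $1/2$. This puts the complement of FIN in $\Sigma^0_2$, a contradiction. ∎

Part (c) requires no convergence rate and no stopping rule. It thus covers every scheme that estimates $V$ while enlarging its controllers, its horizon or its discount factor.

**Corollary 2.** *There is a two-agent passive ergodic Dec-POMDP in which $v_t\ge1-\varepsilon$ for all large $t$, but every pair of FSCs, deterministic or stochastic, has average reward at most $\varepsilon$.*

*Proof.* Let $Z$ be the set of programs $e$ for which some pair of FSCs earns more than $\varepsilon$ in $\mathcal D_e$. The limiting average distribution of a finite Markov chain is continuous among chains with the same pattern of zero transitions. It therefore suffices to consider FSCs with rational parameters, whose average reward can be computed exactly. Hence $Z$ is recursively enumerable.

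The proof of Theorem 2(b) shows that $Z\subseteq\mathrm{FIN}$. Since FIN is not recursively enumerable, some $e\in\mathrm{FIN}$ lies outside $Z$. The instance $\mathcal D_e$ has the required properties. ∎

## 6 Conclusions

A second agent raises the complexity of approximating the optimal lower limiting average reward from $\Sigma^0_1$ to $\Sigma^0_2$. Further agents and control over the world raise it no higher. The full difficulty appears when two agents merely watch a rapidly mixing Markov chain, and in that setting discounting and finite state controllers can both fail almost completely.

The results tolerate small changes to the initial belief and small random errors in executing actions, since in a passive problem these change every stage value by a uniformly small amount. The construction does use exact observations, and we make no claim about noisy sensors. Conditions for convergent average reward planning must therefore go beyond ergodicity of the world, for example by restricting the observations or the initial belief.

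## Appendix: Proof of Lemma 1

A deterministic finite automaton can check that $u$ is a sequence of configurations, that the first is the initial configuration, and that the last is marked. It can also check that each control state follows from the previous control state and zero tests. The reader never raises the flag if one of these checks fails.

Suppose they all pass. For each counter and each pair of consecutive configurations, let $n$ and $n'$ be the two counter values, and let $d\in\{-1,0,1\}$ be the change that the machine prescribes. Call $(A,B)=(n+d+1,\,n'+1)$ a *comparison*. The word is valid exactly when $A=B$ in every comparison.

The reader sets $\mu=1$ with probability $1/(p+1)$, so the prior odds are $1/p$. It uses coins that land heads with probability $\theta=1/(2p^2)$.

- If $\mu=1$, a comparison passes when $A+B$ coins all land heads. The flag is raised if all comparisons pass.
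- If $\mu=0$, a fair coin for each comparison chooses between tossing $2A$ coins and tossing $2B$ coins. The comparison passes when all of them land heads. If all comparisons pass, the flag is raised with probability $p^{-2}$.

This takes finite memory. The coins are tossed as the counter letters are read, with a bounded number of extra tosses at the end of each configuration. At most $2r$ comparisons are open at once. Those opened at the last configuration are discarded when the word ends.

The probabilities of a flag under $\mu=1$ and $\mu=0$ are

$$f_1=\prod\theta^{A+B},\qquad f_0=p^{-2}\prod\frac{\theta^{2A}+\theta^{2B}}2,$$

with products over all comparisons. Hence

$$\frac{f_0}{f_1}=p^{-2}\prod\frac{\theta^{A-B}+\theta^{B-A}}2.$$

A factor equals one if $A=B$, and is at least $1/(2\theta)=p^2$ otherwise. After a flag, the posterior odds of $\mu=1$ are therefore $p$ for a valid word and at most $1/p$ for an invalid word. Without a flag, for any word, they are at most $p^{-1}/(1-p^{-2})\le2/p$. This proves (a).

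A valid word of length $\ell$ has at most $r\ell$ comparisons, and each counter letter is counted in at most two of them. Thus $\sum(A+B)\le(3r+2)\ell$. The word is flagged with probability at least $\theta^{(3r+2)\ell}/(p+1)$, so (b) holds with $\kappa=\theta^{3r+2}/(p+1)$. ∎
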